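\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Joint purchasing under random demand: when a quantity discount
breaks cooperation, and by how much}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributors who order jointly from a farmer, at a non-increasing
unit price, before demand is known. The harvest is ample, and storage,
shipping and sales are described by a convex loss function. The core may be
empty, and the farmer may be denied any share of the gain that he creates. We
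characterize the markets where this never happens. Cooperation is stable for
all discounts and all subdivisions of the distributors into equal firms if
and only if a cut in a flat price harms no distributor at competitive cost
shares. The farmer can then be paid his whole marginal contribution. In every
market, a subsidy of $1/e$ of total cost, including lost revenue, restores
stability, and no smaller constant does. If the unit price falls by at most a
fraction $d$, the exact worst case is $d(1-d)$ for $d\le 2/5$, and it is
$d/4$ for concave bills and $d\le 16/25$. With $m\ge2$ farmers and
unrestricted discounts, it is $m/(m+2)$.
\end{abstract}

\section{Introduction}

Distributors of agricultural products have two reasons to order together. A
large order earns a lower price per kilogram, and a common stock protects
against random demand. An alliance lasts only if its profit can be divided so
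that no group prefers to leave, that is, if the associated game has a
non-empty core.

Bekolli et al.\ (2023), building on Guardiola et al.\ (2007), study the first
reason through multidistributor-farmer games (MDF-games). Distributors either
pay a posted discount schedule or sign a contract with the farmer, under
which they buy at cost and compensate him for the unsold harvest. Those
authors obtain core allocations under two assumptions on the compensation and
the harvest. They ask how the farmer can be rewarded without losing
stability, and they propose random demand as a subject for further work.
Guardiola et al.\ (2023) treat a deterministic chain with several suppliers.

The second reason is well understood at a flat price. Duality, as in Owen
(1975), gives core allocations for general systems of warehouses and
transshipments; see Slikker et al.\ (2005), \"Ozen et al.\ (2008) and Chen
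and Zhang (2009). The work closest to ours combines both reasons. Chen and
Zhang (2009) prove that newsvendor games with a concave ordering cost are
balanced. Chen (2009) allows price-dependent demand and general discounts for
centrally pooled stock, using the fact that larger coalitions order more in
his model. Behind these results lies an older problem. Scarf (1986) showed
that increasing returns can empty the core of an otherwise convex economy,
and he, Sharkey (1979) and Mas-Colell (1980) gave sufficient conditions for
it to survive.

These results do not say exactly which markets withstand a discount, or how
unstable the others can be. We answer both questions for convex operations,
transferable utility and an ample harvest. Our contributions are the
following:

\begin{itemize}
\item A market and all its subdivisions are stable under every discount if
and only if a cut in a flat price creates no loser. In that case the farmer
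can receive any amount between zero and his marginal contribution (Theorem
\ref{criterion}).

\item In any market, and for any such payment to the farmer, a subsidy of
$1/e$ of the distributors' total cost suffices. For a concave bill with $k$
linear pieces, $(1-1/k)^k$ suffices, and the allocation is an explicit
average of at most $k$ dual solutions (Theorem \ref{main}).

\item If the unit price falls by at most a fraction $d\le2/5$, the bound is
$d(1-d)$. For concave bills and $d\le16/25$ it is $d/4$ (Theorem
\ref{moderate}). These four constants are best possible, even when demand is
the only source of uncertainty (Theorem \ref{sharp} and Proposition
\ref{demand}).

\item With $m\ge2$ farmers, the best possible constant is $m/(m+2)$ (Theorem
\ref{many}).
\end{itemize}

None of the bounds depends on the number of distributors, warehouses or
scenarios.

Section 2 fixes the notation. Section 3 introduces the model and shows how
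cooperation can fail. Section 4 characterizes stability and full
compensation. Section 5 determines the subsidy for one farmer, and Section 6
for several. Section 7 concludes.

\section{Preliminaries on cooperative game theory}

For $x\in\mathbb{R}^N$ and $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$,
and we identify $S$ with its indicator vector. A payoff vector $x$ is
\emph{stable} in a profit game $(N,v)$ if $x(S)\ge v(S)$ for all
$S\subseteq N$. The core consists of the stable vectors with $x(N)=v(N)$.

A vector of charges $y$ is stable in a cost game $(N,c)$ if $y(S)\le c(S)$
for all $S\subseteq N$. The \emph{deficit} of the game is
\[
D=c(N)-\max\{y(N):y\text{ is stable}\}.
\]
It is the least outside subsidy that holds the grand coalition together,
called the cost of stability by Bachrach et al.\ (2009). The core is
non-empty exactly when $D=0$. Weights $\delta_S\ge0$ on the non-empty
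coalitions are \emph{balanced} if $\sum_{S\ni i}\delta_S=1$ for all $i$.
Linear programming duality, as in Bondareva (1963) and Shapley (1967), gives
\begin{equation}\label{BS}
D=c(N)-\min\Big\{\sum_S\delta_Sc(S):\delta\text{ is balanced}\Big\}.
\end{equation}
In particular, $D$ depends continuously on $c$.

\section{Cooperation in supply chains with random demand}

Let $N=\{1,\dots,n\}$ be the set of distributors, let $0$ be the farmer, and
put $S_0=S\cup\{0\}$. Let $U_i$ be the expected revenue of distributor $i$
when his market is fully served. A vector $\alpha\in\mathbb{R}^N_+$ describes
a group that serves the market of each $i$ at scale $\alpha_i$. If the group
buys $q$ kilograms, $L(\alpha,q)$ denotes its least expected operating cost
plus lost revenue. We call $(N,L)$ a \emph{market} if the following
assumptions hold:

\begin{itemize}
\item[(M1)] $L:\mathbb{R}^N_+\times\mathbb{R}_+\to\mathbb{R}_+$ is
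continuous, convex and positively homogeneous of degree one. Hence it is
subadditive.
\item[(M2)] $L$ is non-decreasing in $\alpha$ and non-increasing in $q$.
\item[(M3)] The harvest $Q$ is ample: $L(\alpha,q)=L(\alpha,Q)$ for
$q\ge Q$ and $\alpha\in[0,1]^N$.
\end{itemize}

Two families of markets will be used throughout.

\emph{Warehouse markets.} There are finitely many scenarios $\omega$.
Distributor $i$ earns $f_i^\omega(z)$ from $z$ kilograms, where $f_i^\omega$
is continuous, concave, non-decreasing, zero at zero, and equal to a constant
$\bar f_i^\omega$ for large $z$. The group places at most $q$ kilograms in
warehouses. After observing $\omega$, it ships $z_i^\omega$ kilograms to each
$i$ along the available routes. Handling and shipping costs are linear and
non-negative. Then $L$ is the minimum expected value of these costs plus
\[
\sum_{i:\,\alpha_i>0}\alpha_i\big(\bar f_i^\omega-
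f_i^\omega(z_i^\omega/\alpha_i)\big).
\]
Each summand is the perspective of a non-negative, non-increasing convex
function that eventually vanishes, so (M1)--(M3) hold.

\emph{Yield markets.} In scenario $i$, only distributor $i$ has demand. It
equals $s_i$ and must be met. A fraction $\mu_i$ of the farmer's delivery is
then fit for sale. The group covers any shortfall from a reserve, bought in
advance elsewhere at price one. Thus
\begin{equation}\label{yield}
L(\alpha,q)=\max_{i\in N}\,(s_i\alpha_i-\mu_iq)^+ .
\end{equation}

A \emph{tariff} is a non-decreasing bill $H:\mathbb{R}_+\to\mathbb{R}_+$ with
$H(0)=0$ whose unit price $H(q)/q$ is bounded and non-increasing. Every
tariff is continuous. The limits of the unit price at $0$ and at $\infty$ are
the \emph{list price} and the \emph{floor price}. The tariff has \emph{depth
at most} $d\in[0,1]$ if its floor price is at least $1-d$ times its list
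price. It is \emph{flat} if it is linear. Concave tariffs are incremental
discounts, and their floor price is the infimum of their marginal prices.
Non-concave tariffs include all-units discounts with free disposal. We put
\[
c_H(\alpha)=\min_{q\ge0}\{L(\alpha,q)+H(q)\},
\]
and we write $D(H)$ for the deficit of the cost game $(N,c_H)$.

\begin{definition}
Let $(N,L)$ be a market, $B$ a posted tariff and $K\le B$ a contract tariff.
The corresponding \emph{stochastic MDF-game} $(N_0,v)$ is given by
\[
v(S)=U(S)-c_B(S),\qquad v(S_0)=U(S)-c_K(S)\qquad(S\subseteq N).
\]
The farmer's marginal contribution is $\Delta=v(N_0)-v(N)=c_B(N)-c_K(N)$.
\end{definition}

In Bekolli et al.\ (2023) the posted unit price is $b(q)$, the harvest costs
$C$, and each unsold kilogram is compensated at the rate $\bar b$. This
corresponds to
\[
B(q)=b(q)q,\qquad K(q)=\min\Big\{B(q),\ \frac CQ\,q+\bar b\,(Q-q)\Big\},
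\]
continued beyond $Q$ at a constant unit price. These are tariffs when
$\bar b\le C/Q$. The minimum allows a coalition to decline the contract,
which it never needs to do under their sustainable compensation assumption.
We do not make that assumption. On the other hand, we require convexity,
which they do not.

In any core allocation the farmer receives an amount in $[0,\Delta]$. The
first lemma shows that this amount acts as a fixed fee for the contract.

\begin{lemma}\label{fee}
Let $a\in[0,\Delta]$ and $H_a=\min\{B,K+a\}$. Then $H_a$ is a tariff and
$c_{H_a}(N)=c_K(N)+a$. The minimum of $x(N_0)-v(N_0)$ over the stable payoff
vectors with $x_0=a$ is $D(H_a)$.
\end{lemma}
\begin{proof}
$H_a$ is non-decreasing and vanishes at zero. Its unit price is the minimum
of two non-increasing functions, the first of which is bounded. Moreover
$c_{H_a}=\min\{c_B,c_K+a\}$, which equals $c_K(N)+a$ at $N$ because
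$a\le\Delta$. Put $y_i=U_i-x_i$. The conditions $x(S)\ge v(S)$ and
$a+x(S)\ge v(S_0)$ together say that $y(S)\le c_{H_a}(S)$. Finally,
$x(N_0)-v(N_0)=c_K(N)+a-y(N)$.
\end{proof}

For a flat price $\mu\ge0$ we write $c_\mu$ for the cost function and put
$G(\mu)=c_\mu(N)$. The function $G$ is continuous, concave, non-negative and
non-decreasing. The set of \emph{competitive cost shares} at price $\mu$ is
\[
Y(\mu)=\{y\in\mathbb{R}^N:\ y(N)=G(\mu),\ \
y\cdot\alpha\le L(\alpha,q)+\mu q\ \text{ for all }\alpha\ge0,\ q\ge0\}.
\]
These are the usual dual allocations. The next lemma compares a tariff with a
flat price that costs the grand coalition the same amount, a device due to
Mas-Colell (1980) and also used by Chen (2009). Part (iii) identifies, among
all tariffs with that cost, the one most favourable to deviating coalitions.

\begin{lemma}\label{envelope}
Let $(N,L)$ be a market. Then:
\begin{itemize}
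\item[(i)] $Y(\mu)$ is the subdifferential of $c_\mu$ at $N$. It is non-empty
and contained in $\mathbb{R}^N_+$.
\item[(ii)] For every tariff $H$ there is a price $\lambda$ between its floor
and list prices with $G(\lambda)=c_H(N)$.
\item[(iii)] For every $\lambda\ge0$, the function
\[
E_\lambda(q)=\min_{0\le\mu\le\lambda}\{G(\lambda)-G(\mu)+\mu q\}
\]
is a concave tariff with $E_\lambda(q)\le\lambda q$ and
$c_{E_\lambda}(N)=G(\lambda)$. Every tariff $H$ with $c_H(N)=G(\lambda)$
satisfies $H\ge E_\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $c_\mu$ is finite, convex, homogeneous and non-decreasing on
$\mathbb{R}^N_+$, and $N$ is an interior point. So its subdifferential at $N$
is non-empty, and equals $Y(\mu)$ by homogeneity. For $y\in Y(\mu)$ we have
$y_i\ge c_\mu(N)-c_\mu(N\setminus\{i\})\ge0$.

(ii) The number $c_H(N)$ lies between the values of $G$ at the floor and list
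prices, and $G$ is continuous.

(iii) $E_\lambda$ is a minimum of non-negative, non-decreasing affine
functions, one of which is $\lambda q$. Hence it is a concave tariff.
Exchanging two minima gives
\begin{equation}\label{cE}
c_{E_\lambda}(\alpha)=\min_{0\le\mu\le\lambda}
\{c_\mu(\alpha)+G(\lambda)-G(\mu)\},
\end{equation}
which equals $G(\lambda)$ at $N$.

Let $c_H(N)=G(\lambda)$, so that $H(q)\ge G(\lambda)-L(N,q)$ for all $q$. Let
$z$ be an optimal order of $N$ at the flat price $\lambda$. Then
$H(z)\ge\lambda z$, and therefore $H(q)\ge\lambda q\ge E_\lambda(q)$ for
$q\le z$. For $q>z$, let $-\mu$ be a subgradient of $L(N,\cdot)$ at $q$. We
have $\mu\ge0$, and $\mu\le\lambda$ because
\[
\mu(q-z)\le L(N,z)-L(N,q)\le\lambda(q-z).
\]
Since $G(\mu)=L(N,q)+\mu q$, it follows that
$H(q)\ge G(\lambda)-G(\mu)+\mu q\ge E_\lambda(q)$.
\end{proof}

The \emph{$r$-fold subdivision} of a market, for $r\ge1$, replaces each
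distributor by $r$ firms, each serving $1/r$ of his market. A coalition that
contains $r\alpha_i$ parts of each $i$ has loss $L(\alpha,q)$ and full
revenue $U\cdot\alpha$. The grand coalition is unaffected. As in Aubin
(1981), subdivision lets us work with fractional coalitions.

\begin{lemma}\label{split}
Suppose that stable charges in the $r$-fold subdivision, under a tariff $H$,
add up to $T$. Then there is $\bar y\in\mathbb{R}^N_+$ with $\bar y(N)\ge T$
and
\[
\bar y\cdot\alpha\le c_H(\alpha)+L(N,0)/r
\qquad\text{for all }\alpha\in[0,1]^N.
\]
\end{lemma}
\begin{proof}
Since $c_H$ is non-decreasing, the charges remain stable when the negative
ones are replaced by zero. Let $\bar y_i$ be the resulting total over the
parts of $i$. Form the coalition of the $\lceil r\alpha_i\rceil$ most heavily
charged parts of each $i$. It pays at least $\bar y\cdot\alpha$. By (M1) and
(M2), its cost is at most $c_H(\alpha)+L(N,0)/r$.
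\end{proof}

The following example shows both ways in which cooperation can fail.

\begin{example}\label{three}
Distributors 1 and 2 each need one unit in a good season. Distributor 3 needs
one unit in a bad season, when the farmer's product spoils. With a reserve at
price one, $L(\alpha,q)=\max\{\alpha_1+\alpha_2-q,\ \alpha_3\}$. Let $U_i=2$,
$B(q)=q$ and $K(q)=\min\{q,F\}$ with $0\le F\le1$. This is the contract above
with $C=F$ and $\bar b=C/Q$. The game is shown in Table \ref{tab1}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$S$&$\{1\},\{2\}$&$\{3\}$&$\{1,2\}$&$\{1,3\},\{2,3\}$&$N$\\ \hline
$v(S)$&$1$&$1$&$2$&$3$&$4$\\
$v(S_0)$&$2-F$&$1$&$4-F$&$3$&$5-F$
\end{tabular}
\caption{Stochastic MDF-game for Example \ref{three}\label{tab1}}
\end{table}

Adding the core constraints of $\{1,3\}$, $\{2,3\}$ and $\{0,1,2\}$ gives
$2(5-F)-x_0\ge10-F$, that is, $x_0\le-F$. So the core is empty for $F>0$. For
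$F=0$ it is the single point $(0,2,2,1)$, and the farmer receives nothing
although $\Delta=1$.
\end{example}

\section{Stability and full compensation of the farmer}

In Example \ref{three} the competitive cost shares are $(1,1,0)$ at a high
price and $(0,0,1)$ at price zero. When the product becomes cheap,
distributors 1 and 2 stop paying for the reserve, and distributor 3 is left
with its whole cost. We show that a loss of this kind is the only obstacle to
stability.

\begin{description}
\item[(NL)] No losers. For every $\lambda>0$ there is $y\in Y(\lambda)$ such
that, for every $\mu\in[0,\lambda)$, some $y'\in Y(\mu)$ satisfies $y'\le y$.
\end{description}

This property refers only to flat prices and to the dual solutions of the
grand coalition.

\begin{theorem}\label{criterion}
For a market $(N,L)$, the following statements are equivalent:
\begin{itemize}
\item[(a)] The market satisfies NL.
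\item[(b)] For every subdivision, all tariffs $K\le B$ and every
$a\in[0,\Delta]$, the stochastic MDF-game has a core allocation with $x_0=a$.
\item[(c)] For every subdivision, every flat $B$ and every concave tariff
$K\le B$, the core is non-empty.
\end{itemize}
If $Y(\mu)$ is a single point for a dense set of prices, they are also
equivalent to:
\begin{itemize}
\item[(d)] For every subdivision and all flat tariffs $K\le B$, there is a
core allocation with $x_0=\Delta$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Apply Lemma \ref{envelope}(ii) to $H_a$, and take
$y\in Y(\lambda)$ as in NL. If $\lambda=0$, take any $y\in Y(0)$. For each
$\mu\le\lambda$ there is $y'\in Y(\mu)$ with $y'\le y$. Thus, for
$\alpha\in[0,1]^N$,
\[
y\cdot\alpha=y'\cdot\alpha+(y-y')\cdot\alpha
\le c_\mu(\alpha)+G(\lambda)-G(\mu).
\]
By (\ref{cE}) and Lemma \ref{envelope}(iii),
$y\cdot\alpha\le c_{E_\lambda}(\alpha)\le c_{H_a}(\alpha)$. Also
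$y(N)=c_{H_a}(N)$. Charging $y_i/r$ to each part of $i$ shows that the
$r$-fold subdivision has deficit zero, and Lemma \ref{fee} gives (b).

Clearly (b) implies (c) and (d).

(c)$\Rightarrow$(a). Fix $\lambda>0$, and take $B(q)=\lambda q$ and
$K=E_\lambda$. Then $\Delta=0$, so the farmer receives zero in the core. By
Lemma \ref{fee}, every subdivision has deficit zero under $H_0=E_\lambda$.
The vectors $\bar y$ given by Lemma \ref{split} are bounded. Let $y$ be a
limit point of them as $r\to\infty$. Then $y(N)=G(\lambda)$ and, by
(\ref{cE}),
\begin{equation}\label{box}
c_\mu(\alpha)-y\cdot\alpha\ \ge\ G(\mu)-G(\lambda)\ =\ c_\mu(N)-y(N)
\end{equation}
for all $\alpha\in[0,1]^N$ and $\mu\le\lambda$. For $\mu=\lambda$,
homogeneity gives $y\in Y(\lambda)$. For $\mu<\lambda$, (\ref{box}) says that
$N$ minimizes the convex function $c_\mu(\alpha)-y\cdot\alpha$ over the cube.
This function is finite near $N$. By the optimality condition for convex
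minimization, some subgradient $y'\in Y(\mu)$ satisfies
$(y'-y)\cdot(\alpha-N)\ge0$ on the cube. Taking $\alpha=N\setminus\{i\}$
gives $y'_i\le y_i$.

(d)$\Rightarrow$(a). Let $\mu<\lambda$ belong to the dense set, with
competitive shares $y^\mu$ and $y^\lambda$. Take $B(q)=\lambda q$ and
$K(q)=\mu q$, so that
$H_\Delta(q)=\min\{\lambda q,\ G(\lambda)-G(\mu)+\mu q\}$. The preceding
argument yields (\ref{box}) for these two prices, and hence
$y^\mu\le y^\lambda$. Now let $\lambda>0$ be arbitrary. Let $y$ be a limit
point of $y^{\lambda_j}$, where $\lambda_j\to\lambda$ within the dense set.
For $\mu<\lambda$, obtain $y'$ in the same way from prices $\mu_j\to\mu$. The
graph of $Y$ is closed, and $\mu_j<\lambda_l$ for all large $j$ and $l$.
Therefore $y\in Y(\lambda)$, $y'\in Y(\mu)$ and $y'\le y$.
\end{proof}

We apply the theorem to two markets with a single warehouse. They differ in
whether sales are decided after or before demand is observed.

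\begin{example}
A warehouse market with one warehouse satisfies NL. A handling cost only
shifts the flat price, so we ignore it. Let $\ell_i^\omega(z)$ be lost
revenue plus shipping cost, and let $L^\omega(q)$ be the least loss of $N$ in
scenario $\omega$. At an optimal order $q$ for the price $\lambda$, there are
scenario prices $p^\omega\ge0$ with mean $\lambda$ such that $-p^\omega$ is a
subgradient at $q$ of $L^\omega$ on $\mathbb{R}_+$. The shares
\[
y_i=\mathbb{E}\,\min_{z\ge0}\{\ell_i^\omega(z)+p^\omega z\}
\]
belong to $Y(\lambda)$. At a price $\mu<\lambda$, an optimal order $q'$ is at
least $q$. If $q'>q$, no scenario price rises, by convexity. If $q'=q$, we
lower the $p^\omega$ within the subdifferentials until their mean is $\mu$.
In both cases no share rises.

Balancedness for pooled stock of this kind is due to Chen (2009). Theorem
\ref{criterion} shows that the farmer's core payoffs fill $[0,\Delta]$. With
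one scenario, this settles the question of the farmer's satisfaction in
Section 5 of Bekolli et al.\ (2023), for the situations covered by our
assumptions. Their target payment is attainable in the core exactly when it
is at most $\Delta$.
\end{example}

\begin{example}
There are two scenarios. Distributors 1 and 2 have demand vectors $(1,0)$ and
$(0,\frac12)$. Distributor 3 commits in advance to a sales level $z\le1$,
which earns $3z$ and creates the demand vector $(z,2z)$. With an expected
penalty of $4$ per unit of shortage in either scenario,
\[
L(\alpha,q)=\min_{0\le z\le\alpha_3}\big\{3(\alpha_3-z)
+4(\alpha_1+z-q)^++4(\tfrac12\alpha_2+2z-q)^+\big\}.
\]
Then $c_4(\alpha)=3\alpha_3+4\max\{\alpha_1,\frac12\alpha_2\}$ and
$c_1(\alpha)=\max\{\alpha_1+\alpha_3,\frac12\alpha_2+2\alpha_3\}$. Hence
$Y(4)=\{(4,0,3)\}$ and $Y(1)=\{(0,\frac12,2)\}$, and distributor 2 loses from
the price cut. By Theorem \ref{criterion}, some subdivision has an empty core
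under a concave contract tariff.
\end{example}

\section{The subsidy needed for cooperation}

We now consider markets that may violate NL. By Lemma \ref{fee}, it suffices
to bound $D(H)$ for an arbitrary tariff $H$. We compare it with
$\Gamma=c_H(N)$. For $H=H_a$ we have $\Gamma=U(N)-v(N_0)+a$, which is the sum
of the purchase bill, operating costs, lost revenue and the farmer's payoff.
Note that $H_a$ is concave whenever $B$ and $K$ are.

\begin{theorem}\label{main}
Let $(N,L)$ be a market and $H$ a tariff of depth at most $d$. Then:
\begin{itemize}
\item[(i)] if $H$ is concave and piecewise linear with at most $k$ pieces,
$D(H)\le d\,(1-1/k)^k\,\Gamma$;
\item[(ii)] if $H$ is concave, $D(H)\le d\,\Gamma/e$;
\item[(iii)] in all cases, $D(H)\le\Gamma/e$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\rho=1-d$ and take $\lambda$ from Lemma \ref{envelope}(ii). The floor
price is at least $\rho\lambda$. If $\Gamma=0$ or $\lambda=0$, any
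$y\in Y(0)$ is stable and has $y(N)=\Gamma$. So assume that both are
positive.

(i) Write $H$ as the minimum of its pieces $F+\mu q$, where $F\ge0$. At least
one piece has slope $\mu\ge\lambda$, and all such pieces lie above
$\lambda q$. Every piece satisfies $F\ge\Gamma-G(\mu)$. Hence there are
prices $\lambda=\mu_1>\dots>\mu_h\ge\rho\lambda$, with $h\le k$, such that
\begin{equation}\label{pieces}
H(q)\ge\min_{j\le h}\{\Gamma-G(\mu_j)+\mu_jq\}.
\end{equation}
Since $G$ is concave and non-negative, $G(\mu_j)\ge\mu_j\Gamma/\lambda$. So
the numbers $t_j=G(\mu_j)-\rho\Gamma$ satisfy
$d\,\Gamma=t_1\ge\dots\ge t_h\ge0$. Put $t_{h+1}=0$, choose
$y^j\in Y(\mu_j)$, and define
\[
\theta_j=\min\Big\{1-\frac{t_{j+1}}{t_j},\ 1-\sum_{l<j}\theta_l\Big\},
\qquad y=\sum_{j=1}^h\theta_jy^j,
\]
with the convention $0/0=0$. The weights are non-negative and satisfy
$\theta_jt_j\le t_j-t_{j+1}$. They add up to one, because the first term in
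the minimum equals one for $j=h$.

We first show that $y$ is stable. Fix $S$ and $q$, let $j$ attain the minimum
in (\ref{pieces}), and put $u=L(S,q)+\mu_jq$. For $l\ge j$ we have
$y^l(S)\le L(S,q)+\mu_lq\le u$. For $l<j$ we have
$(\mu_j/\mu_l)\,y^l(S)\le u$ because $L\ge0$, and $y^l(S)\le G(\mu_l)$
because $y^l\ge0$. Therefore
\[
y^l(S)-u\le\Big(1-\frac{\mu_j}{\mu_l}\Big)G(\mu_l)
\le G(\mu_l)-\frac{\mu_j\Gamma}{\lambda}\le t_l .
\]
Averaging over $l$, we obtain
\[
y(S)\le u+\sum_{l<j}\theta_lt_l\le u+t_1-t_j
=u+\Gamma-G(\mu_j)\le L(S,q)+H(q).
\]
Minimizing over $q$ gives $y(S)\le c_H(S)$.

Next we compute $y(N)$. Let $p$ be the first index with
$\theta_1+\dots+\theta_p=1$. For $l<p$ we have $t_{l+1}=(1-\theta_l)t_l$, so
\[
y(N)=\rho\Gamma+\sum_{l\le p}\theta_lt_l
=\rho\Gamma+t_1-(1-\theta_p)t_p
=\Gamma-d\,\Gamma\prod_{l\le p}(1-\theta_l).
\]
Add zero weights until there are $k$ factors. Their mean is $1-1/k$, so their
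product is at most $(1-1/k)^k$.

(ii) Approximate $H$ uniformly on $[0,Q]$ by minima of finitely many of its
supporting lines, including the tangent at the origin. These are tariffs of
depth at most $d$, and by (M3) their cost games converge to $(N,c_H)$. Now
use (i), the inequality $(1-1/k)^k\le1/e$ and the continuity of the deficit.

(iii) By Lemma \ref{envelope}(iii), $c_{E_\lambda}\le c_H$ with equality at
$N$. So $D(H)\le D(E_\lambda)$, and (ii) applies to $E_\lambda$ with $d=1$.
\end{proof}

The allocation in (i) is computed from flat-price problems of the grand
coalition alone. The next theorem gives bounds for moderate discounts that
are exact without any limit on the number of pieces.

\begin{theorem}\label{moderate}
Let $(N,L)$ be a market and $H$ a tariff of depth at most $d$. Then:
\begin{itemize}
\item[(i)] if $d\le2/5$, $D(H)\le d(1-d)\,\Gamma$;
\item[(ii)] if $d\le16/25$ and $H$ is concave, $D(H)\le d\,\Gamma/4$.
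\end{itemize}
\end{theorem}
\begin{proof}
As before, put $\rho=1-d$ and assume $\Gamma,\lambda>0$. Choose the units of
money and weight so that $\Gamma=\lambda=1$. The floor price is then at least
$\rho$. Let $\delta$ attain the minimum in (\ref{BS}), let $q_S$ be an
optimal order of $S$, and put
\[
u=1-\sum_S\delta_SL(S,q_S),\qquad z=\sum_S\delta_Sq_S,\qquad
P=\sum_S\delta_SH(q_S).
\]
Then $D(H)=u-P$, and we may assume $0<u\le1$. By (M1), $L(N,z)\le1-u$, while
$L(N,z)+H(z)\ge1$. Also, any $y\in Y(1)$ satisfies
$y(S)\le L(S,q_S)+\min\{1,q_S\}$ and $\sum_S\delta_Sy(S)=1$. These two
observations give
\begin{equation}\label{two}
u\le H(z)\qquad\text{and}\qquad u\le\sum_S\delta_S\min\{1,q_S\}\le z .
\end{equation}
We also use that every tariff $T$ satisfies
\begin{equation}\label{star}
T(1)\min\{1,q\}\le T(q)\le T(1)\max\{1,q\}.
\end{equation}

(i) Put $p=H(1)\ge\rho\ge3/5$. By (\ref{two}) and (\ref{star}), $P\ge pu$. If
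$z\le1$, then $u\le p$, and hence
\[
u-P\le u(1-p)\le\max\{0,p(1-p)\}\le\rho(1-\rho).
\]
If $z>1$, then $u\le pz$, so $P\ge\rho z\ge\rho u/p$. Multiplying the two
lower bounds on $P$ gives $P\ge\sqrt\rho\,u$. Hence
$u-P\le1-\sqrt\rho=d/(1+\sqrt\rho)$. This is at most $\rho d$, since
$\rho(1+\sqrt\rho)\ge\frac35\cdot\frac74>1$.

(ii) All slopes of $H$ are at least $\rho$, so $T(q)=H(q)-\rho q$ is a
tariff. Put $p=T(1)$ and $w=u-\rho z$. By (\ref{two}) and (\ref{star}),
\[
u-P\le w-pu,\qquad w\le p\max\{1,z\},\qquad w\le du .
\]
We may assume $w>0$. If $z\le1$, then $u-P\le w(1-u)\le du(1-u)\le d/4$. If
$z>1$, put $t=u/z\in(\rho,1)$. Then
\[
u-P\le w(1-t)=u\Big(1+\rho-t-\frac\rho t\Big)\le(1-\sqrt\rho)^2 .
\]
The last expression is at most $(1-\rho)/4$ because $\sqrt\rho\ge3/5$.
\end{proof}

We now prove that these constants cannot be improved.

\begin{theorem}\label{sharp}
For each class of tariffs in Table \ref{tab2}, the supremum of $D(H)/\Gamma$
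over all markets and all tariffs in the class, with $\Gamma>0$, is the value
shown.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|c}
Class of tariffs&$\sup D(H)/\Gamma$\\ \hline
all tariffs, or all concave tariffs&$1/e$\\
concave with at most $k\ge2$ linear pieces&$(1-1/k)^k$\\
depth at most $d$, where $d\le2/5$&$d(1-d)$\\
concave of depth at most $d$, where $d\le16/25$&$d/4$
\end{tabular}
\caption{Exact worst-case subsidy with one farmer\label{tab2}}
\end{table}

\begin{proof}
The upper bounds are Theorems \ref{main} and \ref{moderate}. A \emph{cover}
is a finite family of vectors $\alpha^\nu\in[0,1]^N$ with weights
$\delta_\nu\ge0$ such that $\sum_\nu\delta_\nu\alpha^\nu=N$. Its cost is
$\sum_\nu\delta_\nu c_H(\alpha^\nu)$. By Lemma \ref{split}, stable charges in
the $r$-fold subdivision add up to at most this cost plus $O(1/r)$. So it
suffices to find cheap covers. We use yield markets (\ref{yield}) with
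$\max_is_i=1$. Ordering nothing shows that $\Gamma\le1$ in each of them.

\emph{First two rows.} Let $\gamma=1-1/k$ and $M>1$. For $j=1,\dots,k$ put
$s_j=\gamma^{j-1}$ and $\mu_j=M^{1-j}$, and let
\[
H(q)=\min_j\{1-s_j+\mu_jq\}.
\]
Since $L(N,q)+\mu_jq\ge s_j$ for every $j$, we have $\Gamma=1$. Give weight
one to the vector with $\alpha_i=\gamma^{k-i}$. It can order nothing, at cost
$\gamma^{k-1}$. For $j=2,\dots,k$, give weight $\gamma^{k-j}/k$ to the
coalition $\{1,\dots,j-1\}$. It can order $1/\mu_{j-1}$, which leaves no loss
and costs at most $1-\gamma^{j-1}+1/M$. This is a cover, because
$\sum_{j>i}\gamma^{k-j}/k=1-\gamma^{k-i}$. Its cost is at most
\[
\gamma^{k-1}+(1-\gamma^{k-1})-\frac{k-1}{k}\,\gamma^{k-1}+\frac1M
=1-\gamma^k+\frac1M .
\]
Let $M\to\infty$ for the second row, and then $k\to\infty$ for the first.

\emph{Third row.} Let $\rho=1-d$, $s=(1,d)$, $\mu=(1,0)$ and
$H(q)=\min\{q,\ \rho\max\{1,q\}\}$. The total cost of $N$ is at least
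$(1-q)+q$ for $q\le\rho$, and at least $d+\rho$ for $q\ge\rho$. So
$\Gamma=1$. Give weight $\rho$ to $(1,0)$, which orders one unit, and weight
one to $(d,1)$, which orders nothing. This cover costs at most
$\rho^2+d=1-d(1-d)$.

\emph{Fourth row.} Let $\rho=1-d$, $\sigma=1-d/2$, $s=(1,\sigma)$,
$\mu=(1,\rho)$ and $H(q)=\min\{q,\ 1-\sigma+\rho q\}$. As in the first
construction, $\Gamma=1$. Give weight $1/2$ to $(1,\rho/\sigma)$, which
orders one unit, and weight $1/(2\sigma)$ to $(\sigma,1)$, which orders
nothing. Each costs at most $\sigma$. Since $1+\rho=2\sigma$, this is a
cover, and it costs at most $(\sigma+1)/2=1-d/4$.
\end{proof}

For instance, a discount of depth $20\%$ may require a subsidy arbitrarily
close to $16\%$ of total cost. If it is incremental, $5\%$ always suffices.

The constructions above use random yields and a second source of supply. The
following proposition removes both.

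\begin{proposition}\label{demand}
Theorem \ref{sharp} remains true when only warehouse markets are allowed.
\end{proposition}
\begin{proof}
Take one of the three constructions, in each of which the list price is one.
Perturbing the positive yields slightly changes $\Gamma$ and the cost of the
cover slightly, so we may assume that all yields are rational. Fix a rational
$\varepsilon\in(0,1)$ and a positive integer $R$ such that every
$R\varepsilon\mu_i$ is an integer.

There is a hub with unit handling cost one, and there are $R$ depots, indexed
modulo $R$, with no handling cost. Replace distributor $i$ by distributors
$(i,l)$, for $l$ modulo $R$. Distributor $(i,l)$ can be served, free of
charge, from the hub and from depots $l+1,\dots,l+R\varepsilon\mu_i$. There
are $nR$ equally likely scenarios. In scenario $(i,l)$, only that distributor
has demand, and he can sell up to $s_i$ kilograms at price $nR$. All stock is
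bought from the farmer under the tariff $q\mapsto H(\varepsilon q)$, which is
in the same class as $H$.

Let $c'(\alpha)$ be the cost of the group in which each $(i,l)$ has scale
$\alpha_i$. We claim that
\[
c_H(\alpha)\le c'(\alpha)\le(1+\varepsilon)\,c_H(\alpha).
\]
Suppose that the group holds $g$ at the hub and $q/\varepsilon$ in total at
the depots. For each $i$, averaging over $l$ shows that some $(i,l)$ can draw
at most $\mu_iq$ from the depots. So the total cost is at least
$g+(s_i\alpha_i-\mu_iq-g)^++H(q)$ for every $i$, which gives the first
inequality. For the second, take $q$ optimal in $c_H(\alpha)$, spread
$q/\varepsilon$ evenly over the depots, and put $g=L(\alpha,q)$. All demand
is met, at cost $g+H(q+\varepsilon g)\le(1+\varepsilon)g+H(q)$.

Thus the cost of the grand coalition does not fall, and that of the cover
grows by a factor of at most $1+\varepsilon$. Subdivisions of warehouse
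markets are warehouse markets, so it remains to let $\varepsilon\to0$.
\end{proof}

\section{Cooperation with several farmers}

Suppose now that there are $m\ge2$ farmers. An order is a vector
$q\in\mathbb{R}^m_+$, and $L$ satisfies (M1)--(M3), the last of them in each
coordinate of $q$. The bill is $H(q)=\sum_jH_j(q_j)$, where every $H_j$ is a
tariff. As in Lemma \ref{fee}, a payoff $a_j$ to farmer $j$ is represented by
$H_j=\min\{B_j,K_j+a_j\}$. Lemma \ref{split} holds with the same proof.

With several suppliers the core can be empty even under deterministic demand,
as in facility location games (Goemans and Skutella, 2004). The next theorem
gives the worst case over all markets. Its proof uses random thresholds with
a constant sum, an idea from the rounding of covers in multipartite
hypergraphs (Lov\'asz, 1975; Aharoni et al., 1996).

\begin{theorem}\label{many}
In every market with $m\ge2$ farmers,
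\[
D(H)\le\frac{m}{m+2}\,\Gamma .
\]
The constant is best possible, even if all farmers use the same concave
tariff.
\end{theorem}
\begin{proof}
There exist $m$ uniform random variables on $[0,1]$ whose sum is always $m/2$
(see Gaffke and R\"uschendorf, 1981). Indeed, for $V$ uniform, use pairs
$(V,1-V)$ and, if $m$ is odd, one triple
$(V,\langle V+\frac12\rangle,1-\langle2V\rangle)$, where
$\langle\cdot\rangle$ is the fractional part. Put $A=(m+2)/2$ and divide the
variables by $A$. We obtain $\tau_1,\dots,\tau_m$, each uniform on $[0,1/A]$,
with $\sum_j\tau_j=1-1/A$.

Let $\delta$ be balanced, with total weight $W\ge1$, and let $q^S$ be an
optimal order of $S$. For each farmer $j$, divide $[0,W)$ into intervals of
lengths $\delta_S$, arranged in decreasing order of $q_j^S$. Let $\varphi_j$
be the non-increasing function equal to $q_j^S$ on the interval of $S$. Let
$\eta_{jS}$ be the length of the part of that interval below $\tau_j$, and
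put
\[
\delta'_S=\Big(\delta_S-\sum_j\eta_{jS}\Big)^+,\qquad
z_j=\varphi_j(\tau_j)+A\int_{1/A}^W\varphi_j(t)\,dt .
\]
At most $1-1/A$ of weight has been removed, so $A\sum_{S\ni i}\delta'_S\ge1$
for every $i$. Moreover,
\[
A\sum_S\delta'_Sq^S_j\le A\int_{\tau_j}^W\varphi_j(t)\,dt\le z_j .
\]
By (M1) and (M2), it follows that
$L(N,z)\le A\sum_S\delta'_SL(S,q^S)\le A\sum_S\delta_SL(S,q^S)$.

For $t\ge\tau_j$ we have $\varphi_j(t)\le z_j$. Since unit prices do not
increase,
\[
H_j(z_j)\le H_j(\varphi_j(\tau_j))+A\int_{1/A}^WH_j(\varphi_j(t))\,dt .
\]
The expected value of the right-hand side is
$A\int_0^WH_j(\varphi_j(t))\,dt=A\sum_S\delta_SH_j(q_j^S)$. Hence
$\Gamma\le\mathbb{E}[L(N,z)+H(z)]\le A\sum_S\delta_Sc_H(S)$, and (\ref{BS})
gives $D(H)\le(1-1/A)\Gamma$.

For the lower bound, fix an integer $p\ge m$ and a number $M>1$. Put
$R=(m+2)p$ and $\mu_u=M^{u-2p}$ for $u=0,\dots,2p$. The distributors are the
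vectors $t\in\{0,\dots,2p\}^m$ with $|t|:=\sum_jt_j<R$. Define
\[
s_t=\frac{4p^2}{R-|t|},\qquad
L(\alpha,q)=\max_t\Big(s_t\alpha_t-\sum_j\mu_{t_j}q_j\Big)^+,\qquad
H_j(q_j)=\min_u\{2p-u+\mu_uq_j\}.
\]
This is a yield market in which farmer $j$ has yield $\mu_{t_j}$ in scenario
$t$.

Suppose that the grand coalition uses piece $u_j$ of the tariff of farmer
$j$. Choose a distributor $t\le u$ with $|t|=\min\{|u|,R-1\}$. Since
$\mu_{t_j}\le\mu_{u_j}$, the total cost is at least $2pm-|u|+s_t$. If
$|u|\ge R$, this is at least $s_t=4p^2\ge R$. Otherwise, with $w=R-|u|$, it
equals
\[
2pm-R+w+\frac{4p^2}{w}\ \ge\ 2pm-R+4p\ =\ R .
\]
Thus $\Gamma\ge R$.

Give weight one to the vector with $\alpha_t=1-|t|/R$. It can order nothing,
at cost $4p^2/R$. For each $j$ and each $u<2p$, give weight $1/R$ to the
coalition $\{t:t_j>u\}$. It can order $4p^2/\mu_{u+1}$ from farmer $j$, which
leaves no loss and costs at most $2p-u+4p^2/M$. Distributor $t$ belongs to
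exactly $|t|$ of these coalitions, so we have a cover. Its cost is at most
\[
\frac{4p^2+mp(2p+1)+8mp^3/M}{R}=2p+\frac{m}{m+2}+\frac{8mp^3}{MR},
\]
which is less than $2p+1$ for large $M$. By Lemma \ref{split}, a fine enough
subdivision has $D(H)/\Gamma\ge1-(2p+1)/R$. This tends to $m/(m+2)$ as
$p\to\infty$.
\end{proof}

\section{Concluding Remarks}

Quantity discounts and the pooling of risk each support cooperation with a
single farmer, but together they can destroy it. For convex operations and an
ample harvest, we have identified the cause: a lower price may shift the cost
of a shared resource onto some distributor. If this never happens,
cooperation is stable under every discount and the farmer can be compensated
in full. If it does, some discount destabilizes some subdivision of the
market. The necessary subsidy never exceeds $1/e$ of total cost with one
farmer, or $m/(m+2)$ with $m\ge2$ farmers, and both bounds are sharp.

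Three questions remain. The first is the exact worst case at a given depth
beyond the ranges of Theorem \ref{moderate}, whose thresholds we do not claim
to be optimal. The second is whether independent demands allow smaller
constants, since our lower bounds use correlated demands. The third is what
survives when the harvest can be depleted or when operations are not convex.

\end{document}
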